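# The Halpern step and the zero displacement theorem for products of resolvents in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth Banach space and let $S$ be a finite product of resolvents $(J+A_i)^{-1}J$ of maximal monotone operators, which need not have a common zero. We prove that the Halpern step $J^{-1}(\alpha Jx_0+(1-\alpha)JS)$ has a nonempty compact fixed point set for all $S$, $x_0$ and $\alpha\in(0,1)$ if and only if, for weakly null sequences, $\lim\|x+u_n\|$ depends only on $x$ and $\lim\|u_n\|$. In these spaces, which include $\ell^p$ for $1<p<\infty$, the range of $J-JS$ has the same closure as the sum of the ranges of the $A_i$. In particular, Bauschke's zero displacement theorem extends to generalized projections in these spaces, with a bound whose order is optimal in $\ell^p$. The range formula fails in $L^p[0,1]$ for $p\ne2$.

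*Key words and phrases:* Maximal monotone operator, Generalized projection, Halpern's iteration, Minimal displacement, Measure of noncompactness.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and put
$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2 .$$
For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. For a maximal monotone operator $A\subset E\times E^*$, put $J_r=(J+rA)^{-1}J$. We write $F(T)$ for the fixed point set of $T$. Klin-eam, Suantai and Takahashi combined Halpern's iteration [9] with a hybrid method as follows.

**Theorem 1.1** (Klin-eam, Suantai and Takahashi [12]). *Let $C$ be closed and convex with $D(A)\subset C$, and let $T:C\to C$ be relatively nonexpansive with $F(T)\cap A^{-1}0\neq\emptyset$. Let $x_0\in C$, $\{\alpha_n\}\subset[0,1]$, $\alpha_n\to0$, $\inf r_n>0$ and*
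$$\begin{cases}u_n=J^{-1}(\alpha_nJx_0+(1-\alpha_n)JTJ_{r_n}x_n),\\ C_n=\{z\in C:\phi(z,u_n)\le\phi(z,x_n)+\alpha_n(\|x_0\|^2+2\langle z,Jx_n-Jx_0\rangle)\},\\ Q_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}x_0.\end{cases}$$
*Then $x_n\to\Pi_{F(T)\cap A^{-1}0}x_0$.*

Consider the step $x_n\mapsto u_n$ when $T$ is a generalized projection or, more generally, a product of resolvents. It has the form
$$H_\alpha x=J^{-1}(\alpha Jx_0+(1-\alpha)JSx),\qquad S=T_m\cdots T_1,\qquad T_i=(J+A_i)^{-1}J.\tag{1.1}$$
In a Hilbert space, $H_\alpha$ is a strict contraction for $0<\alpha<1$, whether or not a common solution exists. In a Banach space resolvents need not be nonexpansive, and the estimates in [12] measure the distance to a common solution. We ask what remains of the contraction principle for $H_\alpha$ when no such solution is assumed.

This question is connected with the following Hilbert space theorem.

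**Theorem 1.2** (Bauschke and Moursi [5]). *If $E$ is a Hilbert space, then*
$$\overline{\operatorname{ran}}\,(I-S)=\overline{\operatorname{ran}A_1+\dots+\operatorname{ran}A_m}.$$

In particular, every product of metric projections has approximate fixed points. This is Bauschke's zero displacement theorem [3], which was extended to resolvents in [4] and made quantitative by Kohlenbach [13]. The arguments of [4, 5] rest on the Brezis–Haraux theorem on ranges of sums. In Banach spaces, Kohsaka and Takahashi [14] obtained fixed point theorems for a single mapping of firmly nonexpansive type, and Martín-Márquez, Reich and Sabach [17] studied products having a common fixed point. We know of no earlier extension of Theorem 1.2 to the resolvents in (1.1).

In this paper, we characterize the spaces in which $F(H_\alpha)$ is always nonempty and compact (Theorems 3.3 and 3.4). We then extend Theorem 1.2 to all these spaces (Theorem 4.2) and estimate the displacement of products of generalized projections (Theorem 4.4). No boundedness or consistency is assumed in these extensions. Section 5 shows that the extension fails in $L^p[0,1]$ for $p\neq2$. We do not determine whether it fails in every space outside our class.

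## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, and $\dim E\geq2$. The mappings $J$ and $J^{-1}$ are homogeneous, preserve norms, and are uniformly continuous on bounded sets. Let $\rho$ be the modulus of smoothness of $E$. Then $\rho(t)/t$ decreases to $0$ as $t\downarrow0$, and for $y\ne0$,
$$0\le\|y+z\|-\|y\|-\langle z,Jy\rangle/\|y\|\le2\|y\|\rho(\|z\|/\|y\|).\tag{2.1}$$
The corresponding statements hold in $E^*$.

Let $A_1,\dots,A_m$ be maximal monotone, and let $T_i$, $S$ and $H_\alpha$ be as in (1.1). The parameter $r$ of $J_r$ is absorbed into the operator. The projection $\Pi_C$ is the resolvent of the normal cone operator $N_C$. Thus $y=\Pi_Cx$ if and only if $y\in C$ and $\langle y-z,Jx-Jy\rangle\ge0$ for all $z\in C$.

For $T:E\to E$, write $\widetilde T=JTJ^{-1}$. If $T$ is the resolvent of $A$, then $h=\widetilde Tf$ means $f-h\in AJ^{-1}h$. Put
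$$\Sigma=\overline{\operatorname{ran}A_1+\dots+\operatorname{ran}A_m}.$$
Each $\overline{\operatorname{ran}}\,A_i$ is convex [20]. Hence $\Sigma$ is convex and has a unique element $v$ of least norm. Telescoping gives
$$f-\widetilde Sf\in\Sigma,\qquad\forall f\in E^*.\tag{2.2}$$

For a bounded set $B$, let $\chi(B)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $B$.

**Lemma 2.1** (Darbo; see [2]). *Let $\Phi$ be a continuous self-mapping of a nonempty bounded closed convex subset of a Banach space. If there is $k<1$ with $\chi(\Phi B)\le k\chi(B)$ for all subsets $B$, then $\Phi$ has a fixed point.*

**Lemma 2.2** (Kamimura and Takahashi [11]). *If $\{x_n\}$ and $\{y_n\}$ are bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

A resolvent $T$ is bounded on bounded sets, since $\langle Tx-z,Jx-JTx-z^*\rangle\ge0$ for $(z,z^*)\in A$. Monotonicity also gives
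$$\phi(Tx,Tx')\le2\langle Tx-Tx',JTx-JTx'\rangle\le2\|Tx-Tx'\|\,\|Jx-Jx'\|.$$
So $T$ is uniformly continuous on bounded sets by Lemma 2.2.

We say that a Banach space $X$ has *property* (I) if
$$\|x+u_n\|-\|x+u_n'\|\to0$$
whenever $x\in X$, $u_n\rightharpoonup0$, $u_n'\rightharpoonup0$ and $\|u_n\|-\|u_n'\|\to0$. This is Kalton's property (M) [10] with the roles of the vector and the sequence exchanged. A related condition appears in Lim [15].

Finite-dimensional spaces have (I). So do $\ell^p$ and the closed subspaces of $\ell^p$-sums of finite-dimensional spaces, since there $\|x+u_n\|^p-\|u_n\|^p\to\|x\|^p$. The space $\mathbb R\oplus_p\ell^2$ is another example.

If $X$ is reflexive, infinite-dimensional and has (I), then
$$N(x,t)=\lim_n\|x+u_n\|\qquad(u_n\rightharpoonup0,\ \|u_n\|\to t)$$
is well defined for all $x\in X$ and $t\ge0$.

**Lemma 2.3.** *Let $X$ be an infinite-dimensional uniformly convex space with property* (I)*. Then:*

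(i) $N(x,t)\ge t$;

(ii) $N(x,\cdot)$ *is strictly increasing;*

(iii) $X^*$ *has property* (I).

*Proof.* Assertion (i) follows from $2\|u_n\|\le\|x+u_n\|+\|x-u_n\|$.

For (ii), take a normalized weakly null sequence $\{u_n\}$. The function $t\mapsto\lim\|x+tu_n\|$ is convex and even, so it is nondecreasing on $[0,\infty)$. If it were constant on $[s,t]$ with $s<t$, uniform convexity would give $(t-s)\|u_n\|\to0$, which is impossible.

For (iii), let $f\in X^*$, $w_n\rightharpoonup0$ and $\|w_n\|\to s$. It suffices to show that
$$\|f+w_n\|\to\sup\{\langle x,f\rangle+st:N(x,t)\le1\},$$
and we may pass to subsequences freely. Choose unit vectors $x_n$ norming $f+w_n$, with $x_n\rightharpoonup x$ and $\|x_n-x\|\to t$. Then $N(x,t)=1$ and
$$\|f+w_n\|=\langle x,f\rangle+\langle x_n-x,w_n\rangle+o(1)\le\langle x,f\rangle+st+o(1).$$
Conversely, let $N(x,t)\le1$. Choose unit vectors $z_n$ norming $w_n$, with $z_n\rightharpoonup z$ and $\|z_n-z\|\to t'$. By (i), $t'\le N(z,t')=1$. Hence $\lim\|x+t(z_n-z)\|\le1$ by (ii), while
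$$\langle x+t(z_n-z),f+w_n\rangle\to\langle x,f\rangle+st.\qquad\blacksquare$$

Thus $E$ has property (I) if and only if $E^*$ has it.

## 3. Existence Theorem for the Halpern Step

In this section, we replace nonexpansiveness by two estimates. The first controls norms and holds for every $E$. The second controls noncompactness and uses property (I).

**Lemma 3.1.** *For each $w\in\Sigma$ and $\varepsilon>0$, there is $M>0$ such that*
$$\|\widetilde Sf+w\|\le\max\{M,\|f\|+\varepsilon\},\qquad\forall f\in E^*.$$

*Proof.* Let $T$ be the resolvent of $A$, and fix $(z,z^*)\in A$ and $g\in E^*$. Put $h=\widetilde Tf$, $y=J^{-1}h$ and $r=\|y\|$. Suppose that $r>0$ and $r\ge2\|z\|$, and put $e=(y-z)/\|y-z\|$. Monotonicity gives $\langle e,f-h-z^*\rangle\ge0$, so
$$\langle e,h+g\rangle\le\|f+g-z^*\|.\tag{3.1}$$
Let $c=r-\langle z,h\rangle/r\ge r/2$. Then $\langle y-z,h\rangle=rc$, and (2.1) gives $\|y-z\|\le c+2r\rho(\|z\|/r)$. Therefore
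$$\langle e,h\rangle\ge\frac{rc}{c+2r\rho(\|z\|/r)}\ge r-4r\rho(\|z\|/r).\tag{3.2}$$

As $r\to\infty$, we have $\|e-y/r\|\to0$. By (2.1) in $E^*$, we also have $\|h+g\|=r+\langle y/r,g\rangle+o(1)$. Both estimates are uniform in $f$. So (3.1) and (3.2) give $\|h+g\|\le\|f+g-z^*\|+o(1)$. Hence, for each $\delta>0$, there is $M'$ with
$$\|\widetilde Tf+g\|\le\max\{M',\|f+g-z^*\|+\delta\},\qquad\forall f\in E^*.$$

Now let $w=z_1^*+\dots+z_m^*$ with $z_i^*\in\operatorname{ran}A_i$. Apply the last inequality successively to $T_i$, with $z^*=z_i^*$, $g=z_1^*+\dots+z_i^*$ and $\delta=\varepsilon/m$. This proves the assertion for such $w$. These elements are dense in $\Sigma$, so the general case follows. $\blacksquare$

**Lemma 3.2.** *If $E$ has property* (I) *and $T$ is a resolvent, then $\chi(\widetilde TB)\le\chi(B)$ for every bounded $B\subset E^*$.*

*Proof.* We may assume that $\dim E=\infty$. Let $N$ be the function associated with $E^*$. We test $\chi$ on weakly convergent sequences, as in [1].

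Let $0<a<\chi(\widetilde TB)$ and $b>\chi(B)$. The set $\widetilde TB$ does not lie within distance $a$ of any finite-dimensional subspace. So there are $f_n\in B$ such that $g_n=\widetilde Tf_n$ has distance greater than $a$ from $\operatorname{span}\{g_1,\dots,g_{n-1}\}$. Put $y_n=J^{-1}g_n$. Passing to a subsequence, we may assume that
$$f_n\rightharpoonup f,\quad g_n\rightharpoonup g,\quad y_n\rightharpoonup y,\quad\|f_n-f\|\to s,\quad\|g_n-g\|\to t,$$
and that all $f_n$ lie in a ball of radius $b$ with some center $c$. Since $g$ belongs to the closed span of the $g_n$, we have $t\ge a$. Lemma 2.3 gives $s\le N(f-c,s)\le b$.

Put $d_n=(f_n-f)-(g_n-g)$, so that $d_n\rightharpoonup0$. We may assume that $\langle y_n,d_n\rangle\to L$. By monotonicity,
$$\langle y_n-y_k,d_n-d_k\rangle\ge0.$$
Letting $k\to\infty$ and then $n\to\infty$, we get $2L\ge0$. Moreover,
$$\|g+(f_n-f)\|^2=\|g_n+d_n\|^2\ge\|g_n\|^2+2\langle y_n,d_n\rangle.$$
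Hence $N(g,s)\ge N(g,t)$, and Lemma 2.3 yields $s\ge t$. Thus $a\le b$. $\blacksquare$

**Theorem 3.3.** *Suppose that $E$ has property* (I)*. For all maximal monotone $A_1,\dots,A_m$, all $x_0\in E$ and all $\alpha\in(0,1)$, the set $F(H_\alpha)$ is nonempty and compact, and every orbit of $H_\alpha$ is relatively compact.*

*Proof.* The mapping $\Phi=\widetilde H_\alpha=\alpha Jx_0+(1-\alpha)\widetilde S$ is continuous. By Lemma 3.1, there is $c$ with $\|\Phi f\|\le c+(1-\alpha)\|f\|$. So the ball of radius $c/\alpha$ about $0$ is invariant and contains $F(\Phi)$, and every orbit is bounded. By Lemma 3.2,
$$\chi(\Phi B)\le(1-\alpha)\chi(B)$$
for bounded $B$. Lemma 2.1 gives a fixed point.

If $B$ is $F(\Phi)$ or an orbit, then $B$ and $\Phi B$ differ by at most one point. Hence $\chi(B)=0$. Since $F(\Phi)$ is closed and $J$ is a homeomorphism, the theorem follows. $\blacksquare$

The converse needs only two factors, as in the operator $TJ_r$ of Theorem 1.1.

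**Theorem 3.4.** *Suppose that $E$ does not have property* (I)*. For every sufficiently small $\alpha>0$ and every $x_0\in E$, there are nonempty bounded closed convex sets $K,D\subset E$ such that $F(H_\alpha)$ is not compact for $S=\Pi_D\Pi_K$.*

*Proof.* By Lemma 2.3, $E^*$ does not have (I). So there are $g\in E^*$ and weakly null sequences $\{p_n\},\{p_n'\}$ in $E^*$ with
$$\lim\|p_n\|=\lim\|p_n'\|=t>0,\qquad\lim\|g+p_n\|\ne\lim\|g+p_n'\|.$$
Replacing $\{p_n'\}$ by a subsequence, we may assume that $\langle J^{-1}p_n,p_n'\rangle\to0$.

For $\xi\in\mathbb R^2$, put $p_n(\xi)=\xi_1p_n+\xi_2p_n'$. Fix a free ultrafilter $\mathcal U$ and define, for $a\in\{0,g\}$,
$$G_a(\xi)=\tfrac12\lim_{\mathcal U}\|a+p_n(\xi)\|^2.$$
Since $J^{-1}$ is uniformly continuous on bounded sets, $G_a$ is continuously differentiable, with
$$DG_a(\xi)\eta=\lim_{\mathcal U}\langle J^{-1}(a+p_n(\xi)),p_n(\eta)\rangle.$$
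We have $\lim_{\mathcal U}\|p_n(\xi)\|\ge t|\xi_1|$, and the limit equals $t|\xi_2|$ when $\xi_1=0$. Thus $(2G_0)^{1/2}$ is a norm on $\mathbb R^2$.

The sphere of radius $t$ of this norm is a connected $C^1$ curve through $(1,0)$ and $(0,1)$. The function $G_g$ is not constant on it. So there are a point $\xi$ on the curve and a tangent vector $\eta$ with $DG_0(\xi)\eta=0<DG_g(\xi)\eta$. Since $DG_0(\xi)\xi=t^2$, subtracting a small positive multiple of $\xi$ from $\eta$ gives $DG_0(\xi)\eta<0<DG_g(\xi)\eta$.

Put $w_n=p_n(\xi)$ and $u_n=p_n(\eta)$. Along a subsequence,
$$\lim\langle J^{-1}w_n,u_n\rangle<0<\lim\langle J^{-1}(g+w_n),u_n\rangle.$$
Define
$$w_n'=w_n+\varepsilon u_n,\quad y_n=J^{-1}(g+w_n),\quad z_n=J^{-1}w_n',\quad x_n=J^{-1}(\alpha Jx_0+(1-\alpha)w_n').$$
Choosing first $\varepsilon>0$ and then $\alpha>0$ small, we obtain
$$\liminf\langle y_n,(1-\alpha)w_n'-w_n\rangle>0,\qquad\liminf\langle z_n,w_n-w_n'\rangle>0.\tag{3.3}$$

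Pass to a subsequence with $y_n\rightharpoonup y$. The functionals $\zeta_n=Jx_n-Jy_n$ converge weakly to $\zeta=\alpha Jx_0-g$. By (3.3), there is $\delta>0$ with $\langle y_n-y,\zeta_n\rangle>2\delta$ for all large $n$. We can choose a further subsequence on which $|\langle y_k-y,\zeta_n\rangle|<\delta$ whenever $k\ne n$. For $k>n$, this uses $y_k\rightharpoonup y$. For $k<n$, it uses $\zeta_n\rightharpoonup\zeta$ and $\langle y_k-y,\zeta\rangle\to0$. Then
$$\langle y_n-y_k,Jx_n-Jy_n\rangle\ge0,\qquad\forall k,n.$$
The same argument, with the second inequality in (3.3), gives a subsequence on which also $\langle z_n-z_k,Jy_n-Jz_n\rangle\ge0$ for all $k,n$.

Let $K$ and $D$ be the closed convex hulls of the remaining $y_n$ and $z_n$, respectively. Then $\Pi_Kx_n=y_n$ and $\Pi_Dy_n=z_n$, so $H_\alpha x_n=x_n$. If a subsequence of $\{x_n\}$ converged strongly, then $w_n'\to0$ and $z_n\to0$ along it. This contradicts (3.3). $\blacksquare$

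## 4. Zero Displacement Theorem

In this section, we let $\alpha$ tend to $0$. The first theorem does not require property (I). Its second part is an analogue of Pazy's theorem [18] for nonexpansive mappings.

**Theorem 4.1.** *Let $v$ be the element of least norm in $\Sigma$.*

(i) *Fix $x_0\in E$. If $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $x_k\in F(H_{\alpha_k})$ for $k\geq1$, then $Jx_k-JSx_k\to v$.*

(ii) *For every $x\in E$, we have $S^nx/n\to-J^{-1}v$.*

*Proof.* By Lemma 3.1, for each $\varepsilon>0$ there is $M$ with
$$\|\widetilde Sf\|\le\|v\|+\max\{M,\|f\|+\varepsilon\}.\tag{4.1}$$

For (i), put $h_k=JSx_k$. Then $Jx_k=\alpha_kJx_0+(1-\alpha_k)h_k$. So (4.1) gives
$$\|h_k\|\le\|v\|+M\qquad\text{or}\qquad\alpha_k\|h_k\|\le\|v\|+\varepsilon+\alpha_k\|x_0\|.$$
Since $Jx_k-h_k=\alpha_k(Jx_0-h_k)$, it follows that $\limsup\|Jx_k-h_k\|\le\|v\|$. By (2.2), $\{Jx_k-h_k\}$ is a norm-minimizing sequence in $\Sigma$. It converges to $v$ because $E^*$ is uniformly convex.

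For (ii), put $f_n=JS^nx$. By (4.1), $\limsup\|f_n\|/n\le\|v\|$. By (2.2) and convexity, $(f_0-f_n)/n\in\Sigma$. Hence $(f_0-f_n)/n\to v$, and we apply $J^{-1}$. $\blacksquare$

**Theorem 4.2.** *Suppose that $E$ has property* (I)*. For all maximal monotone $A_1,\dots,A_m$,*
$$\overline{\operatorname{ran}}\,(J-JS)=\overline{\operatorname{ran}A_1+\dots+\operatorname{ran}A_m}.\tag{4.2}$$
*In particular, the left-hand side is convex and does not depend on the order of the factors. Moreover, there is a sequence $\{x_k\}$ with $Jx_k-JSx_k\to v$ and $x_k-Sx_k\to J^{-1}v$.*

*Proof.* Take $x_0=0$ and $\alpha_k\to0$. Theorem 3.3 gives points $x_k=(1-\alpha_k)Sx_k$, and Theorem 4.1 gives $Jx_k-JSx_k\to v$. Since $x_k$ is a multiple of $Sx_k$, homogeneity yields
$$x_k-Sx_k=J^{-1}(Jx_k-JSx_k)\to J^{-1}v.$$

One inclusion in (4.2) is (2.2). For the other, let $w\in\Sigma$ and append the constant operator $A_{m+1}\equiv-w$. Then $\widetilde T_{m+1}f=f+w$, and $\Sigma$ is replaced by $\Sigma-w$, which contains $0$. Applying the first part to $T_{m+1}S$, we obtain points $x_k'$ with $Jx_k'-JSx_k'-w\to0$. $\blacksquare$

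The range of a normal cone operator contains $0$, so we obtain the following result.

**Corollary 4.3.** *Suppose that $E$ has property* (I)*. For arbitrary nonempty closed convex sets $C_1,\dots,C_m$,*
$$\inf_{x\in E}\|x-\Pi_{C_m}\cdots\Pi_{C_1}x\|=0.$$

The modulus of smoothness controls how far from the origin one has to look.

**Theorem 4.4.** *Suppose that $E$ has property* (I)*. Let $C_1,\dots,C_m$ be closed convex sets, each containing a point of norm at most $a>0$, and let $S=\Pi_{C_m}\cdots\Pi_{C_1}$. For every $R\ge2a$, there is $x\in E$ with*
$$\|x\|\le R,\qquad\|x-Sx\|\le4mR\,\rho(a/R).$$

*Proof.* Put $\delta=4R\rho(a/R)$. Apply (3.1) and (3.2) with $g=z^*=0$ and with $z\in C_i$, $\|z\|\le a$. Since $r\rho(a/r)$ is nonincreasing in $r$, we obtain
$$\|\Pi_{C_i}x\|\le\max\{R,\|x\|+\delta\}.$$
Hence $\|Sx\|\le R+m\delta$ whenever $\|x\|\le R$.

Let $\alpha=m\delta/(R+m\delta)$. Then $(1-\alpha)\widetilde S$ maps the ball of radius $R$ in $E^*$ into itself. Lemmas 3.2 and 2.1 give a point $x=(1-\alpha)Sx$ with $\|x\|\le R$. It satisfies $\|x-Sx\|=\alpha\|Sx\|\le m\delta$. $\blacksquare$

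In $\ell^p$, we have $\rho(t)=O(t^s)$ with $s=\min\{p,2\}$. For fixed $m$ and $a$, the bound is therefore $O(R^{1-s})$. This order cannot be improved.

**Proposition 4.5.** *Let $1<p<\infty$ and $s=\min\{p,2\}$. There is $c_p>0$ with the following property. For every $R\ge1$, there are closed convex sets $C_1,C_2\subset\ell^p$, each containing a point of norm at most $2$, such that*
$$\|x-\Pi_{C_2}\Pi_{C_1}x\|\ge c_pR^{1-s}\qquad\text{whenever }\|x\|\le R.$$

*Proof.* For $p\le2$, let $u=e_1$ and $e=e_2$. For $p>2$, let $u=2^{-1/p}(e_1+e_2)$ and $e=2^{-1/p}(e_1-e_2)$. The formula $(Jx)_i=\|x\|^{2-p}|x_i|^{p-1}\operatorname{sgn}x_i$ gives
$$\langle e,Ju\rangle=0,\qquad\langle e,J(u+\tau e)\rangle\ge c\tau^{s-1}\quad(0\le\tau\le1),$$
where $c=\min\{1,2^{2-p}\}$. Put $\psi(t)=1-(t/4R)^{s-1}$, which is convex and decreasing, and let
$$C_1=\mathbb Ru,\qquad C_2=\{tu+he:t\ge1,\ \psi(t)\le h\le1\}.$$

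Let $\|x\|\le R$, $y=\Pi_{C_1}x$ and $x'=\Pi_{C_2}y=tu+he$. We may assume that $\|x-x'\|\le1/2$. Then $t=\langle x',Ju\rangle\le2R$, so $h\ge1-2^{1-s}>0$. Also $\langle u,Jy\rangle=\langle u,Jx\rangle$ and $\langle e,Jy\rangle=0$.

For $\theta\ge0$, the point $x'+\theta u+(\psi(t+\theta)-\psi(t))e$ belongs to $C_2$. Hence $\langle u+\psi'(t)e,Jx'-Jy\rangle\ge0$, and so
$$\langle u,Jx'-Jx\rangle\ge|\psi'(t)|\langle e,Jx'\rangle\ge c(s-1)(4R)^{1-s}h^{s-1}.$$

It remains to note that $z\mapsto\langle u,Jz\rangle$ is Lipschitz on the segment $[x,x']$, with a constant depending only on $p$. For $p\ge2$, the mapping $J$ itself is Lipschitz. For $p<2$, the function is $\|z\|^{2-p}z_1^{p-1}$, and $z_1\ge\|z\|/5$ on this segment. $\blacksquare$

## 5. Failure of the Range Formula

Without property (I), the set $F(H_\alpha)$ can also be empty. We use the theorem of Benyamini and Sternfeld [6] (see also [16]) that the closed unit ball of an infinite-dimensional normed space has a Lipschitz self-mapping $G$ with $\inf\|u-Gu\|>0$.

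**Theorem 5.1.** *Suppose that $E$ contains $\ell^2\oplus_p\ell^2$ isometrically, where $1<p<\infty$ and $p\ne2$. There are a maximal monotone operator $A$ with bounded domain and a nonempty bounded closed convex set $D$ such that $S=\Pi_DJ_1$ satisfies $\inf_{x\in E}\|x-Sx\|>0$. For this $S$, formula* (4.2) *fails. Moreover, for each $x_0$, the set $F(H_\alpha)$ is empty for all small $\alpha>0$.*

*Proof.* Write $|\cdot|$ and $(\cdot\,,\cdot)$ for the norm and inner product of $\ell^2$. Fix a unit vector $b\in\ell^2$, and let $B$ be the closed unit ball of $b^\perp$. For $x=(x',x'')$ in the given subspace, the restriction of $Jx$ to that subspace is
$$\|x\|^{2-p}(|x'|^{p-2}x',\,|x''|^{p-2}x'').$$
Let $\sigma,\tau>0$ with $\sigma^p+\tau^p=1$, and let $u',u''\perp b$. At $x=(\sigma b+u',\tau b+u'')$, the component of this functional in $b^\perp\times b^\perp$ is
$$(\sigma^{p-2}u',\,\tau^{p-2}u'')+Q(u',u'').\tag{5.1}$$
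The scalar factors are smooth functions of $|u'|^2$ and $|u''|^2$. So $Q(0)=0$, and $Q$ has Lipschitz constant $O(\varepsilon^2)$ on balls of radius $O(\varepsilon)$ about $0$.

Put $\kappa=2^{(2-p)/p}$. Since $p\neq2$, we can choose $\sigma,\tau$ so that $\lambda=\sigma^{p-2}<\mu=\tau^{p-2}$. Choose $\theta>0$ so small that
$$m_1=(\kappa-\theta)/\lambda>m_2=(\kappa+\theta)/\mu.$$
Put $\beta=\kappa(m_1+m_2)$ and $\beta'=\lambda m_1^2+\mu m_2^2$. Then
$$\lambda m_1+\mu m_2=2\kappa,\qquad\beta-\beta'=\theta(m_1-m_2)>0.\tag{5.2}$$

Let $G:B\to B$ be as above, and put $g=(1-\eta)I+\eta G$. Fix $\eta\in(0,1)$ so small that
$$\beta\,(gu-gu',u-u')-\beta'|gu-gu'|^2\ge\tfrac12(\beta-\beta')|u-u'|^2,\qquad\forall u,u'\in B.$$
We have $d=\inf|u-gu|>0$. For $u\in B$, define
$$x(u)=(2^{-1/p}b+\varepsilon u,\ 2^{-1/p}b+\varepsilon u),\qquad y(u)=(\sigma b+\varepsilon m_1u,\ \tau b+\varepsilon m_2u).$$
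By (5.1),
$$\langle y(gu)-y(gu'),\,Jx(u)-Jy(gu)-Jx(u')+Jy(gu')\rangle\ge\varepsilon^2\big(\tfrac12(\beta-\beta')-O(\varepsilon^2)\big)|u-u'|^2 .$$
So, for small $\varepsilon$, the pairs $(y(gu),Jx(u)-Jy(gu))$ form a monotone set, and all $y(u)$ have norm less than $2$.

Extend this set to a maximal monotone operator $A_0$. Put $A=A_0+N_C$, where $C$ is the closed ball of radius $2$ about $0$. Since $D(A_0)$ meets the interior of $C$, the operator $A$ is maximal monotone [19]. Its resolvent satisfies $J_1x(u)=y(gu)$.

Let $D=x(B)$, and write $\Pi_Dy(u)=x(\bar u)$. By (5.1) and (5.2),
$$0\ge\langle x(u)-x(\bar u),Jy(u)-Jx(\bar u)\rangle=\varepsilon^2\big(2\kappa|u-\bar u|^2+O(\varepsilon^2)\big).$$
Thus $|u-\bar u|\le d/2$ on $B$ when $\varepsilon$ is small. It follows that
$$\|x(u)-Sx(u)\|\ge\varepsilon d/2,\qquad\forall u\in B.$$

If $\|x_n-Sx_n\|\to0$, then $\{x_n\}$ is bounded, and uniform continuity gives $\|Sx_n-S^2x_n\|\to0$. This is impossible because $Sx_n\in D$. Hence $\inf\|x-Sx\|>0$.

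Since $J^{-1}$ is uniformly continuous on bounded sets, we also have $\inf\|Jx-JSx\|>0$. On the other hand, a maximal monotone operator with bounded domain is surjective, so $\Sigma=E^*$ and $v=0$. Thus (4.2) fails, and the last assertion follows from Theorem 4.1(i). $\blacksquare$

**Corollary 5.2.** *Let $1<p<\infty$ and let $\nu$ be a $\sigma$-finite measure. Formula* (4.2) *holds for all finite products of resolvents in $L^p(\nu)$ if and only if $p=2$ or $\nu$ is purely atomic.*

*Proof.* In these two cases, the space has property (I). Otherwise, take two disjoint nonatomic sets of finite positive measure. A sequence of independent Gaussian variables on each of them gives an isometric copy of $\ell^2\oplus_p\ell^2$, and Theorem 5.1 applies. $\blacksquare$

## 6. Applications

Finally, we return to the consistent problem. Theorem 3.3 gives an implicit method of Browder's type [7, 8] for products of resolvents. For $S=\Pi_DJ_r$, it has the same limit as the method in Theorem 1.1 and needs no auxiliary half-spaces.

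**Theorem 6.1.** *Suppose that $E$ has property* (I) *and that $Z=\bigcap_iA_i^{-1}0\ne\emptyset$. For each $x_0\in E$ and $\alpha\in(0,1)$, the equation $x_\alpha=H_\alpha x_\alpha$ has a solution. For any choice of solutions, $x_\alpha\to\Pi_Zx_0$ as $\alpha\to0$.*

*Proof.* Existence follows from Theorem 3.3. Write $x=x_\alpha$, $y_0=x$ and $y_i=T_iy_{i-1}$. For $z\in Z$, monotonicity gives $\phi(z,y_i)+\phi(y_i,y_{i-1})\le\phi(z,y_{i-1})$. Therefore
$$\sum_{i=1}^m\phi(y_i,y_{i-1})\le\phi(z,x)-\phi(z,Sx)\le2\langle x-z,Jx-JSx\rangle=\frac{2\alpha}{1-\alpha}\langle x-z,Jx_0-Jx\rangle.\tag{6.1}$$
The last pairing is thus nonnegative. It equals $\frac12(\phi(z,x_0)-\phi(z,x)-\phi(x,x_0))$, so
$$\phi(x_\alpha,x_0)\le\phi(\Pi_Zx_0,x_0).\tag{6.2}$$
In particular, $\{x_\alpha\}$ is bounded.

By (6.1) and Lemma 2.2, $y_i-y_{i-1}\to0$ and $Jy_{i-1}-Jy_i\to0$ as $\alpha\to0$. Since $Jy_{i-1}-Jy_i\in A_iy_i$, maximality shows that every weak limit of a sequence $x_{\alpha_k}$ with $\alpha_k\to0$ lies in $Z$. By (6.2) and weak lower semicontinuity, this limit is $\Pi_Zx_0$, and $\|x_{\alpha_k}\|\to\|\Pi_Zx_0\|$. Uniform convexity gives strong convergence. $\blacksquare$
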